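# REAL ZEROS AND NEWTON INEQUALITIES FOR THE BAYESIAN EVIDENCE OF PCA WITH KNOWN NOISE VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian selection of the number of principal components calls for an integral over the unknown principal axes, which is normally approximated or left out. This paper shows that the integral has an exact product structure. If $Z_k$ is the mean of $\exp\operatorname{tr}(AP)$ over the orthogonal projectors $P$ of rank $k$ in $\mathbb R^n$, then $\sum_k\binom nkZ_kz^k$ has only real zeros, for every real symmetric $A$.

The result is applied to probabilistic PCA with known noise variance. The loadings have either an equal-strength prior or a normal–Wishart prior with unit scale and integer degrees of freedom. For every data set, dimension $d$ and sample size $N$, the evidence is then log-concave in the number of components. If this number is a sum of independent Bernoulli variables a priori, it remains one a posteriori; for the second prior this is proved when $Nd$ is even. Under the second prior with at most $\min(N,d)$ degrees of freedom, and a log-concave prior on the number of components, the posterior variance is bounded by an absolute constant, whatever the data. Examples show that log-concavity can fail with an unknown noise variance or a plain Gaussian prior on the loadings.

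## 1. INTRODUCTION

Principal component analysis (PCA) summarizes multivariate data by a few directions of large variance, and every use of it involves deciding how many to keep. The latent variable model of Tipping and Bishop [1] turns this decision into a comparison of statistical models. The Bayesian answer is then the posterior distribution of the number of components.

The difficulty is that the evidence for $k$ components is an integral over all $k$-dimensional subspaces. Minka [2] replaced it by a Laplace approximation, and Hoff [3] used simulation in a related model. Bouveyron, Latouche and Mattei [4] obtained a closed form by integrating the parameters out of each observation separately. Drton, McCormack and Windisch [5] recently determined the large sample behaviour of the evidence in fixed dimension, including at the singularities of the model. These results do not describe the shape of the exact posterior for a given data set. In particular, they do not say whether it has a single peak.

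Seghouane and Cichocki [6] avoided the integral. They wrote the likelihood in a fixed system of axes, so that the data enter only through the sample variances $v_1,\dots,v_d$ along those axes. Their calculation suggests a question: is there a system of axes in which a calculation of this kind is exact?

We show that there is, when the noise variance and a common signal strength are given. Averaging over all orientations then gives the same evidence, for all $k$ at once, as selecting $k$ axes from one data-dependent orthonormal basis. This follows from a theorem on the zeros of a polynomial built from the subspace integrals (Theorem 1). For known noise variance, the same theorem also handles unknown and unequal strengths under a unit-scale normal–Wishart prior (Theorem 2). No asymptotics and no eigenvalue gaps are needed, and the data need not follow the model.

The integrals concerned are confluent hypergeometric functions of a matrix argument [7]. For an argument of rank one they reduce to Kummer's function, whose log-concavity in its first parameter is known [8][9]. We know of no corresponding result for a general real matrix argument. Marcus, Spielman and Srivastava [10] studied real zeros of other rotational averages, namely characteristic polynomials of sums and products of matrices.

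Two existing ideas enter the proof. The differential system of Lemma 1 is an instance of the one satisfied by the Dunkl kernel along a ray, used by de Jeu [11]. Its interaction term generates the symmetric exclusion process, which Borcea, Brändén and Liggett [12] showed to preserve stable polynomials. Both ingredients are proved below in the form needed.

Section 2 reduces the evidence to an integral over subspaces. Section 3 proves the factorization and its consequences. Examples are given in Section 4 and conclusions in Section 5.

## 2. REVIEW OF PROBABILISTIC PCA AND ITS EVIDENCE

### 2.1 Description of the model

The data $D=(\mathbf t_1,\dots,\mathbf t_N)$ are modelled as independent $N(0,C)$ vectors in $\mathbb R^d$, with

$$C=WW^T+\sigma^2I_d .$$

The loading matrix $W$ has $q$ columns, where $q\in\{0,\dots,m\}$ and $m\le d$. The noise variance $\sigma^2$ is fixed unless stated otherwise.

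Put $S=N^{-1}\sum_i\mathbf t_i\mathbf t_i^T$ and $X=I_d-\sigma^2C^{-1}$. The evidence for $k$ components, divided by the evidence for none, is

$$B_k=E\left[\det(I_d-X)^{N/2}\exp\left\{\frac N{2\sigma^2}\operatorname{tr}(SX)\right\}\right],\tag{1}$$

where the expectation is over the prior of $W$ given $q=k$. The posterior is $p(k|D)\propto p(k)B_k$.

For a real symmetric $n\times n$ matrix $A$, define

$$Z_k(A)=E\,e^{\operatorname{tr}(AP)},\qquad 0\le k\le n,\tag{2}$$

where $P$ is the orthogonal projector onto a uniformly distributed $k$-dimensional subspace of $\mathbb R^n$. This is the normalizing constant ${}_1F_1(k/2;n/2;A)$ of the matrix Bingham distribution. It depends only on the eigenvalues of $A$.

### 2.2 Description of the priors

**Prior I (equal strengths).** Fix $\gamma>0$ and let $WW^T=\gamma\sigma^2P$, with $P$ a uniform projector of rank $k$ in $\mathbb R^d$. This is the isotropic model of [13] with a uniform orientation. Since $X=\gamma P/(1+\gamma)$, equation (1) becomes

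$$B_k=e^{-k\beta\tau}Z_k(\beta S),\qquad \beta=\frac{N\gamma}{2\sigma^2(1+\gamma)},\qquad \tau=\sigma^2\,\frac{1+\gamma}{\gamma}\ln(1+\gamma).\tag{3}$$

For comparison, suppose that orthonormal axes $u_1,\dots,u_d$ were known and that the signal occupied $k$ of them, chosen uniformly. With $v_i=u_i^TSu_i$, the evidence would be

$$\binom dk^{-1}e_k\left(e^{\beta(v_1-\tau)},\dots,e^{\beta(v_d-\tau)}\right),\tag{4}$$

where $e_k$ is the elementary symmetric polynomial of degree $k$.

**Prior II (unknown, unequal strengths).** Fix an integer $\nu\ge m$. Let $\Omega$ be a $k\times k$ Wishart matrix with $\nu$ degrees of freedom and scale $I_k$. Given $\Omega$, the rows of $W$ are independent $N(0,\sigma^2\Omega^{-1})$ vectors. Priors of this type are used in matrix factorization [14].

Integrating out $\Omega$ shows that $V=W/\sigma$ has density

$$\pi_\nu(V)=\pi^{-dk/2}\prod_{j=0}^{k-1}\frac{\Gamma(\frac{\nu+d-j}2)}{\Gamma(\frac{\nu-j}2)}\ \det(I_k+V^TV)^{-(\nu+d)/2}.$$

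The product of gamma ratios also equals $\prod_{i=1}^d\Gamma(\frac{\nu+i}2)/\Gamma(\frac{\nu-k+i}2)$. Since $\det(I_d-X)=\det(I_k+V^TV)^{-1}$, it follows that $\det(I_d-X)^{N/2}\pi_\nu=c_k\pi_{\nu+N}$, where

$$c_k=\frac{\varphi(\nu-k)}{\varphi(\nu)},\qquad \varphi(x)=\prod_{i=1}^d\frac{\Gamma(\frac{x+N+i}2)}{\Gamma(\frac{x+i}2)}.\tag{5}$$

Under $\pi_{\nu+N}$ we may write $V=Y_1(Y_2^TY_2)^{-1/2}$, with independent standard Gaussian matrices $Y_1$ and $Y_2$ of sizes $d\times k$ and $(\nu+N)\times k$. Then

$$X=V(I_k+V^TV)^{-1}V^T=Y_1(Y_1^TY_1+Y_2^TY_2)^{-1}Y_1^T .$$

This is the upper left $d\times d$ block of a uniform projector of rank $k$ in dimension $d+\nu+N$. Hence

$$B_k=c_k\,Z_k\left(\frac N{2\sigma^2}S\oplus0_{\nu+N}\right).\tag{6}$$

### 2.3 Polynomials with real zeros

Call a positive sequence $b_0=1,b_1,\dots,b_m$ *$m$-factorizable* if

$$\sum_{k=0}^m\binom mkb_kz^k=\prod_{i=1}^m(1+y_iz)\qquad\text{with all }y_i>0 .$$

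Because the coefficients are positive, this just says that all the zeros are real. Three classical facts will be used.

- **(F1)** Such a sequence satisfies Newton's inequalities $b_k^2\ge b_{k-1}b_{k+1}$. They are strict unless all the $y_i$ are equal [15].
- **(F2)** The termwise product of two $m$-factorizable sequences is $m$-factorizable. This is the Schur–Szegő composition theorem [16].
- **(F3)** The first $m+1$ terms of an $n$-factorizable sequence are $m$-factorizable. To see this, differentiate $\sum_k\binom nkb_kz^{n-k}$ a total of $n-m$ times and use Rolle's theorem.

## 3. EXACT POSTERIOR OF THE NUMBER OF PRINCIPAL COMPONENTS

By (3) and (6), it is enough to understand the sequence $Z_k(A)$. We split each $Z_k$ into terms indexed by subsets and derive a closed differential system for these terms.

Let $A=\operatorname{diag}(a_1,\dots,a_n)$. Write $P=UU^T$, where $U$ is a uniformly distributed $n\times k$ matrix with orthonormal columns, and put $h=\operatorname{tr}(AP)$. For a subset $J\subset\{1,\dots,n\}$ of size $k$, let $\omega_J$ be the determinant formed by the rows of $U$ indexed by $J$, with $\omega_\emptyset=1$. Write $a(J)=\sum_{j\in J}a_j$ and $x^J=\prod_{j\in J}x_j$.

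The Cauchy–Binet formula gives $\det(U^T\operatorname{diag}(x)U)=\sum_{|J|=k}\omega_J^2x^J$. Evaluating and differentiating at $x=(1,\dots,1)$, we obtain

$$\sum_{|J|=k}\omega_J^2=1,\qquad \sum_{|J|=k,\ J\ni j}\omega_J^2=P_{jj}.\tag{7}$$

Define

$$f_J(t)=\binom n{|J|}E\left[\omega_J^2e^{th}\right],\qquad F_t(x)=\sum_Jf_J(t)\,x^J,$$

where each expectation is taken with $k=|J|$ and the sum runs over all subsets. By (7) and permutation symmetry,

$$F_0(x)=\prod_{i=1}^n(1+x_i),\qquad F_1(z,\dots,z)=\sum_{k=0}^n\binom nkZ_k(A)z^k.\tag{8}$$

Let $T_{ij}$ exchange the indices $i$ and $j$. It acts both on subsets and on the variables of a polynomial.

**Lemma 1.** *For $t>0$,*

$$f_J'(t)=a(J)f_J(t)+\frac1{2t}\sum_{i<j}\left(f_{T_{ij}J}(t)-f_J(t)\right).\tag{9}$$

**Proof.** Let $K_{ij}$ be the matrix with entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$ and zeros elsewhere. Let $R_{ij}$ denote the derivative at $\theta=0$ along $U\mapsto e^{\theta K_{ij}}U$. Rotation invariance gives $E[R_{ij}g]=0$ for every smooth $g$.

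If exactly one of $i,j$ lies in $J$, this rotation sends $\omega_J$ to $\omega_J\cos\theta\pm\omega_{T_{ij}J}\sin\theta$. Otherwise it fixes $\omega_J$, and $T_{ij}J=J$. In both cases

$$R_{ij}^2(\omega_J^2)=2\left(\omega_{T_{ij}J}^2-\omega_J^2\right).\tag{10}$$

Next, $R_{ij}h=2(a_i-a_j)P_{ij}$, so that $\sum_{i<j}(R_{ij}h)K_{ij}=2(AP-PA)$. The operator $\sum_{i<j}(R_{ij}h)R_{ij}$ is therefore the derivative in the direction

$$2(AP-PA)U=2AU-2U(U^TAU).$$

The derivative of $\omega_J$ in the direction $AU$ is $a(J)\omega_J$. In the direction $U(U^TAU)$ it is $\operatorname{tr}(U^TAU)\,\omega_J=h\,\omega_J$. Thus

$$\sum_{i<j}(R_{ij}h)\,R_{ij}(\omega_J^2)=4\,(a(J)-h)\,\omega_J^2.\tag{11}$$

Inserting (10) and (11) in $\sum_{i<j}E\left[R_{ij}\left(e^{th}R_{ij}(\omega_J^2)\right)\right]=0$ gives

$$2\sum_{i<j}(f_{T_{ij}J}-f_J)+4t\left(a(J)f_J-f_J'\right)=0,$$

which is (9). ∎

Let $\mathbb H$ be the open upper half-plane. A polynomial is *stable* if it has no zero in $\mathbb H^n$, and *multi-affine* if it has degree at most one in each variable. The next lemma is due to [12].

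**Lemma 2.** *If $F$ is multi-affine and stable, so is $(1-p)F+pT_{ij}F$ for $0\le p\le1$.*

**Proof.** Fix the other variables in $\mathbb H$ and regard $F$ as a function $F(x,y)$ of variables $i$ and $j$. It suffices to show that $F(x,y)/F(y,x)$ is never a negative real number when $x,y\in\mathbb H$.

Choose a Möbius map $\psi$ of the unit disc onto $\mathbb H$ that sends $0$ to the hyperbolic midpoint of $x$ and $y$. Then $x=\psi(r)$ and $y=\psi(-r)$ for some $|r|<1$. If $\ell$ is the affine denominator of $\psi$, then

$$Q(w)=\ell(w)\,\ell(-w)\,F(\psi(w),\psi(-w))$$

is a polynomial of degree at most two with no zero in the disc. Hence $Q(w)=Q(0)(1+\alpha_1w)(1+\alpha_2w)$ with $|\alpha_1|,|\alpha_2|\le1$, and

$$\frac{F(x,y)}{F(y,x)}=\frac{Q(r)}{Q(-r)}=\frac{1+\alpha_1r}{1-\alpha_1r}\cdot\frac{1+\alpha_2r}{1-\alpha_2r}.$$

Both factors have positive real part, so their product is not a negative real number. ∎

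**Lemma 3.** *The polynomial $F_1$ is stable.*

**Proof.** Equation (9) reads

$$\partial_tF_t=\Big(\mathcal A+\frac1{2t}\sum_{i<j}(T_{ij}-1)\Big)F_t,\qquad \mathcal A=\sum_ia_ix_i\frac\partial{\partial x_i}.\tag{12}$$

Let $\mathcal S$ consist of the stable multi-affine polynomials together with zero. It is closed by Hurwitz's theorem. The operator $e^{s\mathcal A}$ multiplies each variable by a positive number, so it preserves $\mathcal S$. By Lemma 2, so does

$$e^{s(T_{ij}-1)}=\frac{1+e^{-2s}}2+\frac{1-e^{-2s}}2\,T_{ij},\qquad s\ge0 .$$

For $0<\epsilon<1$, let $\Pi_\epsilon$ be the solution operator of (12) from time $\epsilon$ to time $1$. On this interval (12) is a finite-dimensional linear system with smooth coefficients. By the Lie product formula, $\Pi_\epsilon$ is a limit of products of the operators just considered, and therefore preserves $\mathcal S$.

Give polynomials the maximum norm of their coefficients. Then $e^{s(T_{ij}-1)}$ has norm at most one and $e^{s\mathcal A}$ has norm at most $e^{s\sum|a_i|}$. It follows that $\|\Pi_\epsilon\|\le e^{\sum|a_i|}$, uniformly in $\epsilon$. Consequently

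$$F_1-\Pi_\epsilon F_0=\Pi_\epsilon(F_\epsilon-F_0)\to0\qquad(\epsilon\to0).$$

Since $F_0\in\mathcal S$ by (8), we get $F_1\in\mathcal S$. Its constant term is one, so it is stable. ∎

We can now state the main result.

**Theorem 1.** *Let $A$ be any real symmetric $n\times n$ matrix, with eigenvalues $a_1\ge\dots\ge a_n$. There are unique real numbers $\xi_1(A)\ge\dots\ge\xi_n(A)$ such that*

$$\sum_{k=0}^n\binom nkZ_k(A)z^k=\prod_{i=1}^n\left(1+e^{\xi_i(A)}z\right).\tag{13}$$

*Moreover, the following hold.*

*(a) If $A'$ is real symmetric with eigenvalue vector $a'$, then $\xi(A)-\xi(A')=M(a-a')$ for some doubly stochastic matrix $M$. In particular, $\xi(A)$ is majorized by $a$, and each $\xi_i$ is nondecreasing in the positive semidefinite order.*

*(b) For $0<k<n$, $Z_k(A)^2\ge Z_{k-1}(A)Z_{k+1}(A)$, with equality only if $A$ is a multiple of the identity.*

*(c) For $1\le k\le n$,*

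$$0\le\sum_{i=1}^k(a_i-\xi_i)\le\frac{k(n-k)}2\ln(1+a_1-a_n)+k\ln(en).$$

**Proof.** By (8), the left side of (13) is $G(z)=F_1(z,\dots,z)$. It has no zero in $\mathbb H$ by Lemma 3. Its coefficients are positive, so all its zeros are real and negative. Since $G(0)=1$, this proves (13).

*Part (a).* For any $a\in\mathbb R^n$, put

$$g_j(z)=\frac{(\partial F_1/\partial x_j)(z,\dots,z)}{G(z)}.$$

The second identity in (7) gives

$$\frac1G\,\frac{\partial G}{\partial a_j}=z\,g_j(z).\tag{14}$$

Set all variables other than $x_j$ equal to $z\in\mathbb H$. As a function of $x_j$, the polynomial $F_1$ is then either constant or affine with a zero $\zeta\notin\mathbb H$. So $g_j(z)$ equals $0$ or $1/(z-\zeta)$, and $\operatorname{Im}g_j\le0$ on $\mathbb H$. This forces every real pole of $g_j$ to be simple, with positive residue. Also $zg_j(z)\to1$ at infinity. Therefore

$$g_j(z)=\sum_{i=1}^n\frac{M_{ij}}{z+e^{-\xi_i}},\qquad M_{ij}\ge0,\qquad\sum_iM_{ij}=1,$$

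where the residue at a multiple zero of $G$ is shared equally among the corresponding indices $i$. The identity $\sum_jg_j=G'/G$ gives $\sum_jM_{ij}=1$. Thus $M$ is doubly stochastic.

Now follow the segment $a'+s(a-a')$, $0\le s\le1$. The ordered $\xi_i$ are continuous in $s$. The coefficients of $G$, and hence its subdiscriminants, are entire functions of $s$. So the number of distinct zeros takes its maximal value outside a finite subset of $[0,1]$. Outside that set the multiplicities are locally constant, and the zeros and $M(s)$ are smooth. Differentiating (13) and using (14), we find

$$\sum_i\frac{d\xi_i}{ds}\,\frac z{z+e^{-\xi_i}}=\sum_i\left[M(s)(a-a')\right]_i\frac z{z+e^{-\xi_i}}.$$

Equal zeros have equal derivatives there, and equal rows of $M(s)$. Hence $d\xi/ds=M(s)(a-a')$. Integration proves the first assertion, with $M=\int_0^1M(s)\,ds$.

Majorization follows by taking $A'=0$, for which $\xi=0$. Monotonicity follows because $A\succeq A'$ implies $a_i\ge a_i'$ for the ordered eigenvalues.

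*Part (b).* The inequality is (F1). If equality holds, all the $\xi_i$ coincide, and by (a) they equal $\operatorname{tr}A/n$. For a uniform unit vector $u$ we then have $Ee^{u^TAu}=Z_1=e^{E\,u^TAu}$. By the equality case of Jensen's inequality, $u^TAu$ is constant.

*Part (c).* The lower bound is the majorization in (a). For the upper bound take $J=\{1,\dots,k\}$, $L=a_1-a_n$ and $t_0=1/(1+L)$. Since $h\ge a(J)-kL$, we have $f_J(t_0)\ge e^{t_0a(J)-k}$. Exactly $k(n-k)$ transpositions move $J$, so (9) gives

$$f_J'\ge\Big(a(J)-\frac{k(n-k)}{2t}\Big)f_J.$$

Integrating from $t_0$ to $1$, we obtain

$$e^{a(J)-k}(1+L)^{-k(n-k)/2}\le f_J(1)\le e_k(e^{\xi_1},\dots,e^{\xi_n})\le n^ke^{\xi_1+\dots+\xi_k}.$$

Taking logarithms finishes the proof. ∎

We return to PCA. Put

$$\kappa=1\ \text{ under Prior I},\qquad \kappa=\left(1+\frac{Nd}{\nu(\nu+N+d)}\right)^{1/2}\ \text{ under Prior II}.$$

**Theorem 2.** *Let $\sigma^2$ be known and use Prior I or Prior II. The following hold for all $d$ and $N$ and every data set.*

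*(a) For $0<k<m$, $B_k^2\ge\kappa B_{k-1}B_{k+1}$. Each Bayes factor $B_{k+1}/B_k$ is a nondecreasing function of $S/\sigma^2$ in the positive semidefinite order.*

*(b) Under Prior I, or under Prior II with $Nd$ even, the sequence $(B_k)$ is $m$-factorizable. If the prior of $q$ is the law of a sum of $m$ independent nondegenerate Bernoulli variables, then so is its posterior.*

*(c) Under Prior I, there is an orthonormal basis $u_1,\dots,u_d$, depending on $\beta S$ but not on $k$, for which $B_k$ equals the fixed-axes evidence (4) for every $k$.*

**Proof.** *Part (a).* Under Prior I, the inequality follows from (3) and Theorem 1(b). Under Prior II, by (6), it remains to bound $c_k^2/(c_{k-1}c_{k+1})$. Put $x=\nu-k\ge1$ and $r(y)=\Gamma(\frac{y+1}2)/\Gamma(\frac y2)$. The products in (5) telescope to give

$$\frac{c_k^2}{c_{k-1}c_{k+1}}=\frac{r(x+N)\,r(x+d)}{r(x)\,r(x+N+d)}.$$

The series for the trigamma function yields

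$$-(\ln r)''(y)=\sum_{l\ge0}\frac{(-1)^l}{(y+l)^2}=\int_0^\infty\frac{se^{-ys}}{1+e^{-s}}\,ds\ge\frac1{2y^2}.$$

Thus $\ln r(y)-\frac12\ln y$ is concave, and

$$\frac{c_k^2}{c_{k-1}c_{k+1}}\ge\left(\frac{(x+N)(x+d)}{x(x+N+d)}\right)^{1/2}=\left(1+\frac{Nd}{x(x+N+d)}\right)^{1/2}\ge\kappa .$$

For the monotonicity, note that $B_{k+1}/B_k$ is a constant times $e_{k+1}(y)/e_k(y)$, where $y_i=e^{\xi_i}$ is computed from the matrix in (3) or (6). The derivative of this ratio in $y_i$ has the sign of $\tilde e_k^2-\tilde e_{k-1}\tilde e_{k+1}$, the tilde indicating that $y_i$ is omitted. This quantity is nonnegative by (F1). The claim now follows from Theorem 1(a).

*Part (b).* Under Prior I, factorizability follows from (3), (13) and (F3). Under Prior II, by (6), (13), (F2) and (F3), it suffices to show that $(c_k)$ is $m$-factorizable.

If $N$ is even, each factor of $\varphi$ in (5) is a polynomial with negative zeros. If $d$ is even, pair the factors $i$ and $i+1$ for odd $i$. By the duplication formula their product is $2^{-N}\Gamma(x+N+i)/\Gamma(x+i)$, again a polynomial with negative zeros. In either case $c_k$ is a product of terms $1-k/\rho$ with $\rho>\nu\ge m$. Each of these is $m$-factorizable, because

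$$\sum_{k=0}^m\binom mk\Big(1-\frac k\rho\Big)z^k=(1+z)^{m-1}\Big(1+\Big(1-\frac m\rho\Big)z\Big).$$

By (F2), so is $(c_k)$.

Finally, a positive law $p$ on $\{0,\dots,m\}$ is that of a sum of $m$ independent Bernoulli variables exactly when $p(k)/\big(p(0)\binom mk\big)$ is $m$-factorizable. By (F2), multiplication by $B_k$ preserves this property.

*Part (c).* Put $v_i=\xi_i(\beta S)/\beta$. By Theorem 1(a), the vector $v$ is majorized by the eigenvalues of $S$. Horn's theorem [17] states that every such vector is the diagonal of $S$ in some real orthonormal basis. For that basis, (3) and (13) give (4). ∎

Part (c) answers the question raised in the introduction. With $m=d$ and a binomial prior of success probability $1/2$, the posterior of $q$ is exactly the law of the number of axes retained when axis $i$ is kept independently with probability

$$\frac1{1+e^{-\beta(v_i-\tau)}}.$$

The whole effect of the unknown orientation is to replace the sample eigenvalues by the less dispersed variances $v_i$. By Theorem 1(c), the two differ by $O(\ln N/N)$ when $d$, $\gamma$ and $\sigma$ are fixed and $S$ is bounded.

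**Corollary.** *In the setting of Theorem 2, let the prior $p(k)$ be positive and log-concave on $\{0,\dots,m\}$, for instance uniform. Let $\hat q$ be the first $k$ with $p(k+1|D)\le p(k|D)$, or $m$ if there is none. Then $\hat q$ maximizes the posterior, and*

$$p(\hat q\pm j\,|D)\le\kappa^{-j(j-1)/2}\,p(\hat q|D),\qquad j\ge1.\tag{15}$$

*Under Prior II with $\nu\le\min(N,d)$, the posterior variance of $q$ is bounded by an absolute constant. If in addition $\min(N,d)/\nu\to\infty$, the posterior mass of some two adjacent values tends to one, uniformly over all data sets.*

**Proof.** By Theorem 2(a), the ratio $p(k+1|D)/p(k|D)$ falls by a factor of at least $\kappa$ at each step. Multiplying these ratios outwards from $\hat q$ gives (15) and shows that $\hat q$ is a maximizer.

Under Prior II with $\nu\le\min(N,d)$, we have $\nu+N+d\le3\max(N,d)$, so

$$\kappa^2\ge1+\frac{\min(N,d)}{3\nu}\ge\frac43 .$$

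The variance is therefore at most $2\sum_{j\ge1}j^2(3/4)^{j(j-1)/4}$.

By Theorem 2(a) again, one of the values $\hat q\pm1$ has posterior probability at most $\kappa^{-1/2}$. Together with (15), this leaves mass at most $\kappa^{-1/2}+2/(\kappa-1)$ outside $\hat q$ and its other neighbour. ∎

This concentration holds even when the sample spectrum has no gap at all. A narrow posterior under Prior II is therefore not in itself a sign of a well-separated signal subspace.

When the posterior is a Bernoulli sum as in Theorem 2(b), the standard bounds for such sums [18] also apply to every data set. If its mean is $\bar q$ and its variance is $s^2$, then:

- $s^2\le\bar q$, and every mode lies within one of $\bar q$;
- $P(|q-\bar q|\ge x\,|D)\le2\exp\{-x^2/(2s^2+2x/3)\}$ for $x>0$;
- the distribution function of $(q-\bar q)/s$ is uniformly within $0.8/s$ of the standard normal one.

## 4. EXAMPLES

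**The exact axes in two dimensions.** Take $d=2$ and Prior I. Let $\lambda_1>\lambda_2$ be the eigenvalues of $S$, let $\bar\lambda$ be their mean, and put $\delta=\beta(\lambda_1-\lambda_2)/2$. Then $Z_1=e^{\beta\bar\lambda}I_0(\delta)$, where $I_0$ is the modified Bessel function, and (13) gives

$$v_{1,2}=\bar\lambda\pm\beta^{-1}\operatorname{arccosh}I_0(\delta).$$

The basis of Theorem 2(c) is the sample eigenbasis turned through an angle $\theta$ with $\cos2\theta=\operatorname{arccosh}I_0(\delta)/\delta$. Table 1 evaluates this formula. The exact axes remain well away from the eigenvectors even at fairly large $\delta$.

*Table 1: Shrinkage of the eigenvalue gap and rotation of the axes for $d=2$.*

| $\delta$ | $\to0$ | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $(v_1-v_2)/(\lambda_1-\lambda_2)$ | 0.71 | 0.71 | 0.73 | 0.80 | 0.86 | 1 |
| $\theta$ in degrees | 22.5 | 22 | 21 | 18 | 15 | 0 |

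**Unknown noise variance.** Suppose that $\sigma$ has a prior independent of $q$ and that the posterior is proper. Then $p(q|D)$ is a mixture of the laws studied above. By Theorem 2(a), these laws decrease stochastically as $\sigma$ increases.

The mixture need not be log-concave. Take $d=3$ and $S=\operatorname{diag}(2,2,1)$. For $k=0,1,2$, give $(W,\sigma)$ any proper prior with full support that does not depend on $N$. The likelihood is the $N$th power of a fixed bounded continuous function, so $p(D|k)^{1/N}$ tends to the supremum of that function. By the maximum likelihood formula of [1], the supremum is $(2\pi e)^{-3/2}\Delta_k^{-1/2}$, where

$$\Delta_0=(5/3)^3,\qquad\Delta_1=2\,(3/2)^2,\qquad\Delta_2=4 .$$

Since $\Delta_1^2=81/4>500/27=\Delta_0\Delta_2$, we have $p(D|1)^2<p(D|0)\,p(D|2)$ for all large $N$. Thus no prior of this kind extends Theorem 2(a) to an unknown noise variance.

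**Gaussian loadings.** Let $\sigma$ be known and let the entries of $W$ be independent $N(0,\sigma^2)$ variables. At $S=0$, with $Y$ an independent standard Gaussian $d\times N$ matrix,

$$B_k=E\det(I_d+VV^T)^{-N/2}=E\,e^{-\|V^TY\|_F^2/2}=E\det(I_d+YY^T)^{-k/2}.$$

This sequence is strictly log-convex in $k$ by the Cauchy–Schwarz inequality, and it remains so for small $S$ by continuity. Some restriction on the prior of the loadings is therefore necessary.

## 5. CONCLUSION

The integrals over subspaces that arise in Bayesian PCA are, for every real symmetric argument, normalized elementary symmetric functions of positive numbers. With known noise variance and a given common signal strength, the full Bayesian calculation therefore coincides with a fixed-axes calculation in a suitable basis. With known noise variance and the unit-scale normal–Wishart prior, the evidence is log-concave with an explicit curvature bound that does not depend on the data.

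The results do not cover the Jeffreys priors of [6], where the noise variance is unknown, and Section 4 shows that an unknown noise variance is a real obstruction. The parity condition in Theorem 2(b) is used only for the explicit factor $c_k$, and we have not determined when it can be dropped. Efficient computation of the variances $v_i$ in high dimension is not addressed here.
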